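\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[T1]{fontenc}
\newcommand{\Lang}{\mathcal{L}_\sigma}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\st}{\mathrm{start}}
\newcommand{\en}{\mathrm{end}}
\newcommand{\low}{\mathit{low}}
\newcommand{\up}{\mathit{up}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\cd}[1]{\langle #1\rangle}
\newcommand{\lb}{{\vdash}}
\newcommand{\rb}{{\dashv}}

\begin{document}

\title{Cutting Maximal Occurrences to Get a Linear Checker and Reformulation
for Sliding Time-Series Constraints with Any Regular Pattern and
Associative Features and Aggregators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a time-series constraint that is evaluated on every window of $m$
consecutive variables in a sequence of length $n$. Its pattern is any regular
expression of size $k$, with bounded trimming, and its feature and aggregator
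are given by any constant-time associative operations. We obtain a checker
running in time $O(k^2n)$, or $O(qn)$ from a deterministic automaton with $q$
states, and a reformulation with $O(k^2n)$ constraints of arity at most four.
This settles the case of the \texttt{Min} and \texttt{Max} aggregators, left
open by Beldiceanu, Carlsson, Quimper and Restrepo. For the standard features
and aggregators, any window of any size is evaluated in time $O(k^3)$ after
$O(k^3n)$ preprocessing. In the checker, the exponent of $q$ is optimal under
the orthogonal vectors conjecture, and that of $k$ is optimal for combinatorial
algorithms under the combinatorial clique conjecture.
\end{abstract}

\section{Introduction}

Sliding a constraint along a sequence is a classical modelling
device~\cite{slide}. Time-series constraints~\cite{synthesis,catalogue}
aggregate a feature over the maximal occurrences of a regular pattern. Their
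sliding version is due to Beldiceanu, Carlsson, Quimper and
Restrepo~\cite[Theorems~10 and~11]{source}, who gave a $\Theta(n)$ checker and
a $\Theta(n)$ reformulation. They add the results on a prefix and on a suffix,
and subtract the result on the whole sequence. Their analysis needs the
\texttt{Sum} aggregator, a reversible and convex pattern, and a compatible
feature. It leaves out, for instance, \texttt{Zigzag} with the \texttt{max} and
\texttt{min} features, and they ask whether the \texttt{Min} and \texttt{Max}
aggregators can be handled. The next example shows the obstacle.

\begin{example}
In the sequence $1\,2\,3\,4\,1\,2\,3\,1\,2\,3\,4$, we look for the largest
width of a strictly increasing run in each window of size $3$. The answer is
$2$ for the window $[4,6]$ and $3$ for the window $[5,7]$. For both windows,
the prefix ending with the window, the suffix starting with it, and the whole
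sequence all have result $4$. No equation on these three results can therefore
be correct.
\end{example}

Outside constraint programming, the products of all windows of a given size in
a monoid are computed in linear time by cutting the sequence into
blocks~\cite{herk,gil}, and even with constant latency~\cite{daba}. This has
been applied to membership in a regular language~\cite{latency} and to
recurrences whose steps compose into objects of bounded size~\cite{moving}. It
gives linear time for a fixed constraint once one has a register automaton
(see~\cite{streamable}) whose updates compose in this way. The cost then
depends on that automaton, and determinising a pattern may already take
exponentially many states. Here we work directly on the pattern, at polynomial
cost. For windows of arbitrary size, Boja\'nczyk and Parys~\cite{infix} test
\emph{membership} in time polynomial in a nondeterministic automaton after
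linear preprocessing. We extend this to aggregates over maximal occurrences.

\paragraph{Contributions and methodology}
Let the pattern be given by a regular expression or an automaton of size $k$,
with trimming bounded by a constant. Let the feature and the aggregator be
defined by constant-time associative operations. There are four contributions.
\begin{itemize}
\item A checker runs in time $O(k^2n)$, and in time $O(qn)$ for a deterministic
automaton with $q$ states (Theorem~\ref{th:checker}). It needs no convexity,
reversibility, commutativity or inverse, and no law linking the feature to the
aggregator.
\item In the same generality, a reformulation uses $O(k^2n)$ constraints of
arity at most four (Theorem~\ref{th:reform}).
\item For the five features of~\cite{source} and the aggregators \texttt{Sum},
\texttt{Min} and \texttt{Max}, one preprocessing in time $O(k^3n)$ serves all
window sizes, each window taking time $O(k^3)$ (Theorem~\ref{th:index}).
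\item The exponent of $q$ in the checker is optimal under the orthogonal
vectors conjecture. The exponent of $k$ is optimal for combinatorial algorithms
under the combinatorial clique conjecture. For nondeterministic automata, no
algorithm brings it below $3/2$ under the $3$-uniform hyperclique conjecture
(Theorem~\ref{th:lower}).
\end{itemize}
The methodology is as follows.
\begin{itemize}
\item We cut a window at one position. At most one maximal occurrence per state
passes through the cut, and these occurrences decide which of the others
remain maximal.
\item We prepare one partial aggregate per state on each side of the cut, so
that nothing ever has to be subtracted.
\item For windows of arbitrary size, we show that a position can distinguish
only few left borders and few right borders.
\end{itemize}
The cut is in the spirit of the glue constraints of~\cite{glue}. Keeping one
extreme position per state is a standard device in pattern matching, see
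e.g.~\cite{clarke}.

Section~\ref{sec:back} fixes the notation, and Section~\ref{sec:prop} proves
three properties shared by all patterns. Section~\ref{sec:slide} derives
\emph{(i)}~the contribution of a window, \emph{(ii)}~the checker,
\emph{(iii)}~the reformulation, \emph{(iv)}~the evaluation of arbitrary
windows, and \emph{(v)}~the lower bounds.

\section{Background}\label{sec:back}

\paragraph{Time-series constraints}
The \emph{signature} of an integer sequence $\mathcal X=x_1\dots x_n$ is the
word $s_1\dots s_{n-1}$ over $\{<,=,>\}$ in which $s_p$ compares $x_p$ with
$x_{p+1}$. A \emph{pattern} $\sigma$ consists of a regular language $\Lang$
without the empty word and two trimming parameters $a,b\ge0$, where no word of
$\Lang$ is shorter than $a+b$. We treat $a$ and $b$ as constants; they are at
most $2$ for the patterns listed in~\cite{source}.

An \emph{occurrence} is an interval of positions $[\ell,u]$ with
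$s_\ell\dots s_{u-1}\in\Lang$. For $i\le j$, let $M(i,j)$ be the list of those
occurrences that are maximal for inclusion among the occurrences contained in
$[i,j]$. They may overlap. Their starts are distinct, and sorting them by start
also sorts them by end; lists are always in this order. For a list $K$, we
write $K[\st<\lambda]$ for the sublist of members starting before $\lambda$,
and likewise for other conditions. A dot denotes concatenation of lists.

An \emph{aggregator} $g$ is a monoid $(\mathbb G,\oplus,\zero)$ on a totally
ordered set. A \emph{feature} $f$ is given by a monoid $(\mathbb F,\otimes)$
and maps $h:\mathbb Z\to\mathbb F$ and $\eta:\mathbb F\to\mathbb G$. We put
\[
f([\ell,u])=\eta\bigl(h(x_{\ell+b})\otimes\dots\otimes h(x_{u-a})\bigr),
\qquad G(o_1\cdots o_t)=f(o_1)\oplus\dots\oplus f(o_t).
\]
The \emph{contribution} of $[i,j]$ is $r(i,j)=G(M(i,j))$, which is $\zero$ if
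there is no occurrence. To use another default value, adjoin a new identity
and replace it by that value at the end. We call \emph{standard} the features
\texttt{one}, \texttt{width}, \texttt{surf}, \texttt{max}, \texttt{min} (the
constant $1$, and the length, sum, maximum and minimum of the trimmed
subsequence) and the aggregators \texttt{Sum}, \texttt{Min}, \texttt{Max}. We
use a RAM with words of $\Omega(\log n)$ bits. Values take constant space, and
$h$, $\eta$, $\otimes$, $\oplus$, comparisons and integer arithmetic take
constant time.

\paragraph{Summaries}
Represent an integer sequence by itself if it has at most $a+b$ entries.
Otherwise keep its first $b$ entries, its last $a$ entries, and the product of
the $h$-values of the others. The representation of a concatenation follows
from those of its two parts in $O(1)$ operations. For $\ell\le u$, the
\emph{summary} $y_{\ell,u}$ is the representation of $x_\ell\dots x_{u-1}$
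paired with $x_u$. Thus $y_{\ell,u}=y_{\ell,p}\odot y_{p,u}$ for
$\ell\le p\le u$, where $\odot$ takes $O(1)$ operations. The feature value of
an occurrence follows from its summary in $O(1)$ operations.

\paragraph{Automata}
The language $\Lang$ is given by an automaton, possibly nondeterministic and
with $\epsilon$-transitions. It has $q$ states and \emph{size} $k$, counting
states and transitions. A regular expression of size $k$ yields an automaton
of size $O(k)$~\cite{thompson}. In linear time, we contract all cycles of
$\epsilon$-transitions and add three states:
\begin{itemize}
\item a unique initial state $\iota$, with no incoming transition;
\item a unique accepting state $\varphi$, with no outgoing transition;
\item an isolated state $\bot$.
\end{itemize}
The first two are linked by $\epsilon$-transitions to the former initial and
accepting states. From now on $q$ and $k$ include these additions.

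The \emph{run graph} has a node $(p,c)$ for each position $p$ and state $c$. A
transition from $c$ to $d$ gives an arc $(p,c)\to(p,d)$ if its label is
$\epsilon$, and an arc $(p,c)\to(p+1,d)$ if its label is $s_p$. This graph is
acyclic. We write $\reach$ for reachability by a possibly empty path, so that
$[\ell,u]$ is an occurrence iff $(\ell,\iota)\reach(u,\varphi)$.

\section{Occurrence Properties}\label{sec:prop}

The lemmas of this section hold for every pattern. They take the place of the
classification of patterns in~\cite{source}.

\begin{definition}\emph{[candidates]}
For $i\le p\le j$ and a state $c$, let
\begin{align*}
\lambda_c(i,p)&=\min\{\ell\in[i,p]:(\ell,\iota)\reach(p,c)\},\\
\rho_c(p,j)&=\max\{u\in[p,j]:(p,c)\reach(u,\varphi)\},
\end{align*}
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. If both are finite,
$[\lambda_c(i,p),\rho_c(p,j)]$ is the \emph{candidate} of $c$. Let $C(i,p,j)$
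list the inclusion-maximal candidates, without repetition.
\end{definition}
We always have $\lambda_\bot=+\infty$ and $\rho_\bot=-\infty$.

\begin{lemma}\label{lem:cut}\emph{[cutting a window]}
The members of $M(i,j)$ that contain $p$ are those of $C=C(i,p,j)$. If
$\lambda^*$ is the smallest start and $\rho^*$ the largest end in $C$, then
\begin{equation}\label{eq:cut}
M(i,j)=M(i,p)[\st<\lambda^*]\;\cdot\;C\;\cdot\;M(p,j)[\en>\rho^*].
\end{equation}
\end{lemma}
\begin{proof}
Joining two paths at $(p,c)$ shows that the candidate of $c$ is an occurrence
in $[i,j]$ containing $p$. Conversely, the path of any such occurrence visits
some node $(p,c)$, so the occurrence lies in the candidate of $c$. This proves
the first claim.

Let $o=[\ell,u]$ be an occurrence in $[i,j]$ with $u<p$. It lies in an
occurrence of $[i,j]$ containing $p$ iff it lies in a member of $C$, that is,
iff $\ell\ge\lambda^*$. In that case $o\notin M(i,j)$. Otherwise all
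occurrences of $[i,j]$ that contain $o$ end before $p$, so $o\in M(i,j)$ iff
$o\in M(i,p)$. Moreover, a member of $M(i,p)$ that ends at $p$ starts at or
after $\lambda^*$. Hence the first factor of~\eqref{eq:cut} lists exactly the
members of $M(i,j)$ ending before $p$. The last factor is symmetric.\qed
\end{proof}

\begin{example}
Take the language ${<}\mid{>}{<}^*{=}$, the signature ${<}{>}{<}{<}{=}{<}$ and
$p=4$. Then $M(1,4)=[1,2]\cdot[3,4]$, $M(4,7)=[4,5]\cdot[6,7]$ and
$C(1,4,7)=[2,6]$. Equation~\eqref{eq:cut} gives
$M(1,7)=[1,2]\cdot[2,6]\cdot[6,7]$. In the window $[3,7]$, the occurrences
$[3,4]$ and $[4,5]$ become maximal. With a longer run of `$<$', moving a border
by one position uncovers arbitrarily many occurrences.
\end{example}

\begin{lemma}\label{lem:stack}\emph{[extending a window]}
Let $i<p$ and $e=\rho_\iota(i,p)$.
\begin{enumerate}
\item[(a)] $M(i,p)=[i,e]\cdot M(i+1,p)[\en>e]$, where $[i,e]$ is omitted if
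$e=-\infty$.
\item[(b)] If $[\nu,u]\in M(i,p)$, the suffix of $M(i,p)$ that begins with
$[\nu,u]$ is $M(\nu,p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $e=-\infty$, no occurrence in $[i,p]$ starts at $i$, and (a) is clear.
Otherwise $[i,e]$ is the longest one that does, so it is maximal. An occurrence
in $[i+1,p]$ then lies in one that starts at $i$ iff its end is at most $e$.
This proves~(a).

By~(a), $M(i,p)$ arises from $M(\nu,p)$ by steps that delete a prefix of the
list and insert a first member starting before $\nu$. So $[\nu,u]$ is the first
member of $M(\nu,p)$. Since it is never deleted, neither is any member after
it.\qed
\end{proof}

\begin{definition}\emph{[contexts]}
For $i\le p\le j$, the \emph{left} and \emph{right contexts} of $p$ are
$\Phi(i,p)=\{c:\lambda_c(i,p)<p\}$ and $\Psi(p,j)=\{c:\rho_c(p,j)>p\}$.
\end{definition}
A left context never contains $\iota$, and a right context never contains
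$\varphi$.

\begin{lemma}\label{lem:context}\emph{[changing the borders]}
\begin{enumerate}
\item[(a)] If $\Phi(i,p)=\Phi(i',p)$, then $\Phi(i,p')=\Phi(i',p')$ for all
$p'\ge p$. The symmetric statement holds for $\Psi$.
\item[(b)] Let an occurrence $[\ell,u]$ lie in both $[i,j]$ and $[i',j']$, with
$\Phi(i,\ell)=\Phi(i',\ell)$ and $\Psi(u,j)=\Psi(u,j')$. Then it belongs to
$M(i,j)$ iff it belongs to $M(i',j')$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $d\in\Phi(i,p+1)$ iff $(p,c)\reach(p+1,d)$ for some
$c\in\Phi(i,p)\cup\{\iota\}$, which gives~(a) by induction. For~(b), split the
path of a larger occurrence at positions $\ell$ and $u$. This shows that
$[\ell,u]$ is strictly contained in an occurrence of $[i,j]$ iff
$(\ell,c)\reach(u,d)$ for some $c\in\Phi(i,\ell)\cup\{\iota\}$ and
$d\in\Psi(u,j)\cup\{\varphi\}$ with $(c,d)\ne(\iota,\varphi)$. This condition
depends on $i$ and $j$ only through the two contexts.\qed
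\end{proof}

\section{Sliding Time-Series Constraints}\label{sec:slide}

For $g=\mathtt{Sum}$, the following constraint is that of~\cite{source}.

\begin{definition}
For $1<m\le n$, the constraint
$\textsc{slide}\_g\_f\_\sigma(m,\low,\up,\mathcal X)$ holds iff $\low$ and
$\up$ are the minimum and the maximum of $r(i,i+m-1)$ over $i\in[1,n-m+1]$.
\end{definition}

\subsection{Computing the Contribution of a Window from a Cut}

\paragraph{Intuition}
As in~\cite{herk,gil}, we use the multiples of $m$ as \emph{cuts}. Each window
contains exactly one cut. From each cut we scan at most $m$ positions leftwards
and $m$ rightwards, which makes at most $2n$ steps in total. The threshold
$\lambda^*$ of~\eqref{eq:cut} depends on the right part of the window. However,
it is always one of the $q$ values $\lambda_d(i,p)$, so the left scan can
prepare an aggregate for each of them.

\subsubsection{The Left Scan}
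Fix a cut $p$. Write $\lambda^i_d=\lambda_d(i,p)$ and $\rho^i_c=\rho_c(i,p)$,
and let $Z^i(c,d)$ be true iff $(i,c)\reach(p,d)$. For $i=p$, these values are
read off the $\epsilon$-transitions. For $i<p$, we have $\rho^i_\varphi=i$ and
\begin{align}
Z^i(c,d)&=\textstyle\bigvee_{(i,c)\to(i',c')}Z^{i'}(c',d),\label{eq:Z}\\
\rho^i_c&=\textstyle\max_{(i,c)\to(i',c')}\rho^{i'}_{c'}
 \qquad(c\ne\varphi),\label{eq:rho}\\
\lambda^i_d&=\text{if }Z^i(\iota,d)\text{ then }i\text{ else }\lambda^{i+1}_d.
 \label{eq:lambda}
\end{align}
We evaluate these in reverse topological order of the $\epsilon$-transitions.
A \emph{best successor} of $(i,c)$ is a successor attaining the maximum
in~\eqref{eq:rho}.

We also keep $y_{i,p}=y_{i,i+1}\odot y_{i+1,p}$. Each finite $\lambda^i_d$
carries the summary of $[\lambda^i_d,p]$, which is either $y_{i,p}$ or the one
carried by $\lambda^{i+1}_d$. Each finite $\rho^i_c$ carries the summary of
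$[i,\rho^i_c]$. This is $y_{i,i}$ for $c=\varphi$, and otherwise the product of
$y_{i,i'}$ and the summary carried at a best successor $(i',c')$. Infinite
values carry an arbitrary summary. Finally, let
\begin{align*}
T^i(c,d)&=G\bigl(M(i,p)[\st<\lambda^i_d,\ \en>\rho^i_c]\bigr),\\
U^i(c,d)&=G\bigl(M(i+1,p)[\st<\lambda^{i+1}_d,\ \en>\rho^i_c]\bigr)
 \qquad(i<p).
\end{align*}

\begin{lemma}\label{lem:rec}
We have $T^p(c,d)=\zero$, and for $i<p$,
\begin{align}
T^i(c,d)&=\begin{cases}
\zero&\text{if }\lambda^i_d=i,\\
f([i,\rho^i_\iota])\oplus U^i(\iota,d)
 &\text{if }\lambda^i_d>i\text{ and }\rho^i_\iota>\rho^i_c,\\
U^i(c,d)&\text{otherwise},
\end{cases}\label{eq:T}\\
U^i(c,d)&=\begin{cases}
T^{i+1}(\bot,d)&\text{if $(i,c)$ has no successor},\\
U^i(c',d)&\text{if $(i,c')$ is a best successor},\\
T^{i+1}(c',d)&\text{if $(i+1,c')$ is a best successor}.
\end{cases}\label{eq:U}
\end{align}
\end{lemma}
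\begin{proof}
The list $M(p,p)$ is empty. If $\lambda^i_d=i$, no member of $M(i,p)$ starts
before $\lambda^i_d$. Otherwise $\lambda^i_d=\lambda^{i+1}_d>i$, and we apply
Lemma~\ref{lem:stack}(a). The occurrence $[i,\rho^i_\iota]$ exists and is
selected iff $\rho^i_\iota>\rho^i_c$. The other selected occurrences are the
members of $M(i+1,p)$ that start before $\lambda^{i+1}_d$ and end after
$\max(\rho^i_\iota,\rho^i_c)$. This gives~\eqref{eq:T}.

If $(i,c)$ has no successor, then $\rho^i_c\le i$, so the condition on the end
in $U^i(c,d)$ is vacuous. Otherwise $\rho^i_c=\rho^{i'}_{c'}$ for a best
successor $(i',c')$. Substituting this into the definition of $U^i(c,d)$
gives~\eqref{eq:U}.\qed
\end{proof}

\subsubsection{Joining the Two Scans}
The right scan is the mirror image of the left scan: reverse the positions,
the arcs and the order of the operands, and exchange $\iota$ with $\varphi$. At
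position $j\ge p$ it provides, for every state $d$, the value $\rho_d(p,j)$,
the summary of $[p,\rho_d(p,j)]$, and the counterpart of $T^i(\bot,d)$, namely
\[
S^j(d)=G\bigl(M(p,j)[\en>\rho_d(p,j)]\bigr).
\]
Let $c$ and $d$ be states whose candidates are the first and the last member of
$C(i,p,j)$, with $c=d=\bot$ if this list is empty. Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:main}
r(i,j)=T^i(\bot,c)\oplus G(C(i,p,j))\oplus S^j(d).
\end{equation}
The summary of a candidate is the product of one summary from each scan, so its
feature value takes $O(1)$ operations.

\subsection{Linear Time Complexity Checker}

\begin{theorem}\label{th:checker}
Let $\sigma$ be any pattern with bounded trimming, given by an automaton with
$q$ states and size $k$. Let $f$ and $g$ be given by constant-time monoid
operations as in Section~\ref{sec:back}. The contributions of all windows of
size $m$ can be computed, and $\textsc{slide}\_g\_f\_\sigma$ checked, in time
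$O(qkn)$. If the given automaton is deterministic, time $O(qn)$ suffices.
\end{theorem}
\begin{proof}
We bound the cost of a step of the left scan, the right scan being symmetric,
and then the cost of a window.
\begin{itemize}
\item \emph{Positions.} Equation~\eqref{eq:Z} costs $O(qk)$ per step.
Equations~\eqref{eq:rho} and~\eqref{eq:lambda}, with their summaries, cost
$O(k)$. We keep the states sorted by $\lambda^i_d$ in time $O(q)$, by moving
those with $\lambda^i_d=i$ to the front.

\item \emph{Aggregates.} We compute and store only the rows $T^i(\bot,\cdot)$.
By~\eqref{eq:T}, this requires $U^i(\bot,d)=T^{i+1}(\bot,d)$ and
$U^i(\iota,d)$. We hold $M(i+1,p)$ on a stack, with its first member on top,
and pop the members whose end is at most $\rho^i_\iota$. If the stack is now
empty, then $U^i(\iota,d)=\zero$. Otherwise let $\nu$ be the start of the top
member. By Lemma~\ref{lem:stack}(b), the stack holds $M(\nu,p)$. If
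$\lambda^{i+1}_d<\nu$, then $U^i(\iota,d)=\zero$. If $\lambda^{i+1}_d\ge\nu$,
then $\lambda^{i+1}_d=\lambda^\nu_d$, and so $U^i(\iota,d)=T^\nu(\bot,d)$. We
then push $[i,\rho^i_\iota]$ if it exists, which leaves $M(i,p)$ on the stack.
There is at most one push per step, so the amortised cost is $O(q)$.

\item \emph{Windows.} The candidates are available in order of start. Among
those with the same start we keep one with the largest end. We then keep those
whose end exceeds all earlier ends. This gives $C(i,p,j)$, and
hence~\eqref{eq:main}, in time $O(q)$.
\end{itemize}
There are at most $2n$ steps and $n$ windows, so the total is $O(qkn)$.

For a deterministic automaton we have $k=O(q)$, and only~\eqref{eq:Z} is too
slow. The left scan uses only the row $Z^i(\iota,\cdot)$, and the right scan
only the set $\{c:(p,c)\reach(j,\varphi)\}$. These are read in time $O(q)$ from
the maps that $s_i\dots s_{p-1}$ and $s_p\dots s_{j-1}$ induce on the original
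states. Each step updates such a map in time $O(q)$, by composing it with the
map of one letter.\qed
\end{proof}

\subsection{Linear Space Complexity Reformulation}

The checker accesses $T^\nu$ at a position $\nu$ that depends on the data. In a
constraint model, this would take a constraint over $\Theta(m)$ variables at
each step. Equation~\eqref{eq:U} avoids this.

Call a constraint \emph{elementary} if it defines a variable as a constant, or
as the result of one application of $h$, $\eta$, $\otimes$, $\oplus$, a
comparison, a Boolean connective, or an if-then-else. Its arity is at most
four.

\begin{theorem}\label{th:reform}
Under the assumptions of Theorem~\ref{th:checker},
$\textsc{slide}\_g\_f\_\sigma$ can be reformulated with $O(qkn)$ auxiliary
variables and elementary constraints. Every auxiliary variable is functionally
determined by $\mathcal X$.
\end{theorem}
\begin{proof}
We encode the signature by comparisons. We introduce $O(1)$ variables for each
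quantity of the two scans, now including the full tables $T^i$ and $U^i$.

Consider a step $i$ and a state $c$. A transition leaving $c$ is enabled if its
label is $\epsilon$ or $s_i$. We go through these transitions in a fixed order.
Boolean connectives accumulate the disjunctions~\eqref{eq:Z} over the enabled
ones. Comparisons and if-then-else constraints retain the best successor so
far, its summary, and the row of $q$ values that~\eqref{eq:U} copies from it.
This takes $O(q)$ constraints per transition and per state.
Equations~\eqref{eq:lambda} and~\eqref{eq:T} add $O(q^2)$ constraints. A step
therefore takes $O(qk)$ constraints.

For a window $[i,j]$, form one record per state $c$. It holds a flag saying
whether the candidate of $c$ exists, its endpoints and feature value,
$T^i(\bot,c)$, and $S^j(c)$. A bubble-sort network with $O(q^2)$ constraints
orders the records by increasing start, breaking ties by decreasing end. The
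members of $C(i,p,j)$ are then the flagged records whose end exceeds that of
every earlier flagged record. One pass with $O(q)$ constraints finds the first
and the last of them, aggregates them all, and evaluates~\eqref{eq:main}. Two
chains of $O(n)$ constraints define $\low$ and $\up$.

Each variable is defined from $\mathcal X$ and from earlier variables. By
Lemmas~\ref{lem:cut} and~\ref{lem:rec}, it takes its intended value.\qed
\end{proof}

\subsection{Evaluating Windows of Arbitrary Size}

The cuts used so far depend on $m$. We now remove this dependence, which is
useful when the window size is itself to be learnt from the data. The first
step combines tabulation with prefix and suffix products, both standard for
range queries~\cite{alon,rmq}.

\begin{lemma}\label{lem:vectors}
After preprocessing in time $O(q^3n)$, the vectors $(\lambda_c(i,j))_c$ and
$(\rho_c(i,j))_c$ can be computed in time $O(q^2)$ for any $i\le j$.
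\end{lemma}
\begin{proof}
The \emph{profile} of a word $w$ consists of its length, its Boolean transition
matrix $Z_w$, and its vectors $\lambda(w)$ and $\rho(w)$, with positions
numbered from $0$ to $|w|$. Splitting paths between $v$ and $w$ gives
$Z_{vw}=Z_vZ_w$ and
\begin{align*}
\lambda_d(vw)&=\min\bigl(\{\lambda_c(v):Z_w(c,d)\}\cup\{|v|+\lambda_d(w)\}\bigr),\\
\rho_c(vw)&=\max\bigl(\{|v|+\rho_d(w):Z_v(c,d)\}\cup\{\rho_c(v)\}\bigr).
\end{align*}
Profiles of words of length at most one, and products of two profiles, take
time $O(q^3)$.

Let $B=\max(1,\lfloor\log_3n\rfloor)$. Tabulate the profiles of the $O(n)$
words of length at most $B$. Split the signature into blocks of $B$ letters,
stored in base $3$, so that any factor of a block is looked up in constant
time. Build a perfect binary tree on the blocks, padding with empty ones. At
each inner node, store the profiles of the block-aligned suffixes of its left
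half and prefixes of its right half. This takes $O((n/B)\log n)=O(n)$ products.

A run of two or more whole blocks is a suffix followed by a prefix, both stored
at the lowest common ancestor of its end blocks. This node is found in constant
time from a table of most significant bits. Any factor of the signature is thus
a concatenation of at most four words with stored profiles. Applying the first
recurrence from left to right and the second from right to left needs no matrix
product, and takes time $O(q^2)$.\qed
\end{proof}

The second step follows a small number of merging runs, an idea related to the
treatment of deterministic automata in~\cite{xpath}. Although our automaton is
nondeterministic, the contexts of a position form a chain, which keeps their
number small.

\begin{definition}\emph{[live borders]}
A left border $i$ is \emph{live} at $p\ge i$ if $i=1$ or
$\Phi(i-1,p)\ne\Phi(i,p)$. A right border $j$ is \emph{live} at $p\le j$ if
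$j=n$ or $\Psi(p,j+1)\ne\Psi(p,j)$. Let $I_i$ and $J_j$ be the sets of
positions at which they are live. If $I_i\cap J_j\neq\emptyset$, let $K(i,j)$
list the members of $M(i,j)$ contained in $I_i\cap J_j$.
\end{definition}

By Lemma~\ref{lem:context}(a), a non-empty $I_i$ is an interval starting at
$i$, and a non-empty $J_j$ is an interval ending at $j$. The sets
$\Phi(1,p)\supseteq\dots\supseteq\Phi(p,p)$ avoid $\iota$, so at most $q$ left
borders are live at $p$. The same holds for right borders. Hence there are at
most $q^2n$ \emph{live triples} $(i,p,j)$ with $p\in I_i\cap J_j$. This also
bounds the total length of the lists $K(i,j)$, since the members of one list
have distinct starts.

\begin{lemma}\label{lem:gap}
Given $[i,j]$, let $P$ consist of $i$, $j$, and those positions of $[i,j]$ that
are the right end of some $I_{i'}\ni i$ or the left end of some $J_{j'}\ni j$.
Then $|P|\le2q+2$. Let $p<p'$ be consecutive in $P$, with non-empty \emph{gap}
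$H=[p+1,p'-1]$. Let $i'$ be the largest left border $\le i$ live at $p+1$, and
$j'$ the smallest right border $\ge j$ live at $p'-1$. Then
$H\subseteq I_{i'}\cap J_{j'}$, and $M(i,j)$ and $K(i',j')$ have the same
members inside $H$.
\end{lemma}
\begin{proof}
The bound on $|P|$ follows from the number of borders live at $i$ and at $j$.
The interval $I_{i'}$ contains $i'$ and $p+1$, hence also $i$. Its right end
exceeds $p$ and is either in $P$ or beyond $j$, so $H\subseteq I_{i'}$.

None of the left borders $i'+1,\dots,i$ is live at $p+1$, so none is live at
any $z\in H$. Hence $\Phi(i,z)=\Phi(i',z)$ for all $z\in H$. Symmetrically,
$H\subseteq J_{j'}$ and $\Psi(z,j)=\Psi(z,j')$ for all $z\in H$. The claim now
follows from Lemma~\ref{lem:context}(b).\qed
\end{proof}

\begin{theorem}\label{th:index}
Let $\sigma$ be any pattern given by an automaton with $q$ states, and let $f$
and $g$ be standard. After preprocessing $\mathcal X$ in time $O(q^3n)$, the
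contribution of any window $[i,j]$ can be computed in time $O(q^3)$.
\end{theorem}
\begin{proof}
After linear preprocessing of an array, the sum of a range takes constant time
by prefix sums, and so do its minimum and maximum by~\cite{rmq}. Applied to
$\mathcal X$, this gives the feature value of any occurrence in constant time.

\emph{Preprocessing.} A left border live at $p+1$ is either $p+1$ or live at
$p$. Each of these is tested by two calls to Lemma~\ref{lem:vectors}, and right
borders are treated symmetrically. In time $O(q^3n)$ we thus obtain the
intervals $I_i$ and $J_j$, the borders live at each position, and their vectors
$\lambda(i,p)$ and $\rho(p,j)$.

For a live triple $(i,p,j)$, the only possible member of $M(i,j)$ starting at
$p$ is $[p,\rho_\iota(p,j)]$, the candidate of $\iota$. By
Lemma~\ref{lem:cut}, we test it in time $O(q)$ against the other candidates.
So all lists $K(i,j)$ are built in time $O(q^3n)$. We prepare the feature
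values of each list for range queries. Each live triple stores a pointer to its
list, the number of members starting before $p$, and the number ending at or
before $p$.

\emph{Query.} A member of $M(i,j)$ either contains a point of $P$ or lies in a
gap. For each $p\in P$, Lemmas~\ref{lem:vectors} and~\ref{lem:cut} give the
members containing $p$ in time $O(q^2)$. We count each of them only at the
first point of $P$ that it contains. By Lemma~\ref{lem:gap}, the members inside
a gap form a range of $K(i',j')$. The counters of $(i',p+1,j')$ and
$(i',p'-1,j')$, found in time $O(q^2)$, delimit this range, and one range query
aggregates it. There are $O(q)$ points and gaps, so the total is $O(q^3)$.\qed
\end{proof}

\subsection{Conditional Optimality in the Size of the Pattern}

We now make the pattern part of the input, and compare the checker with three
conjectures (see~\cite{compressed,hyper}). Each is asserted for every
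$\delta>0$ and, where it applies, every fixed $\kappa\ge4$.
\begin{itemize}
\item \emph{Orthogonal vectors.} Given two sets of $N$ vectors in $\{0,1\}^D$,
an orthogonal pair with one vector from each set cannot be detected in time
$N^{2-\delta}D^{O(1)}$.
\item \emph{Combinatorial clique.} No combinatorial algorithm detects a
$\kappa$-clique in a graph with $N$ vertices in time $O(N^{\kappa-\delta})$. As
usual, ``combinatorial'' is an informal restriction that excludes fast matrix
multiplication.
\item \emph{Hyperclique.} No algorithm detects a $\kappa$-clique in a
$3$-uniform hypergraph with $N$ vertices in time $O(N^{\kappa-\delta})$. Here a
clique is a set all of whose triples are edges.
\end{itemize}
The reductions use only $\textsc{slide\_sum\_one}\_\sigma$ with $a=b=0$, which
counts maximal occurrences. The first is in the style of~\cite{backurs}. The
neighbourhood tests of the other two follow~\cite{compressed}, and the rotation
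of vertex sets in the third follows~\cite{hyper}.

\begin{lemma}\label{lem:member}
Let $L\subseteq\Delta^+$ be given by an expression or an automaton over a fixed
alphabet $\Delta$, let $w\in\Delta^*$, and let $2\le\mu\le|w|$. Deciding
whether $w$ has a factor of length $\mu$ in $L$ reduces in linear time to
checking $\textsc{slide\_sum\_one}\_\sigma$, with $\sigma$ given by an
expression or a nondeterministic automaton, respectively.
\end{lemma}
\begin{proof}
Encode the $e$-th letter of $\Delta$, for $1\le e\le|\Delta|$, by
${<}^e{>}^{|\Delta|+1-e}$. Let $\Lang$ be the encoding of $L$ together with the
three one-letter words. Put $m=(|\Delta|+1)\mu+1$, and take a sequence whose
signature is the encoding of $w$ followed by ${=}^{m-1}$.

Every letter is an occurrence, so all contributions lie in $[1,m-1]$, and the
last window contributes $m-1$. A window contributes $1$ iff its whole signature
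encodes a word of $L$. Such a window contains `${>}{<}$' at the end of its
first codeword. This factor appears only across codeword boundaries, so the
window encodes a factor of $w$. Hence the constraint holds with $\low=1$ and
$\up=m-1$ iff the required factor exists.\qed
\end{proof}

\begin{theorem}\label{th:lower}
Let $\gamma\ge1$ be an integer and $0<\varepsilon<1$. A checker for
$\textsc{slide\_sum\_one}\_\sigma$ refutes
\begin{enumerate}
\item[(i)] the orthogonal vectors conjecture, if it runs in time
$O(q^\gamma+q^{1-\varepsilon}n)$ on deterministic automata with $q$ states;
\item[(ii)] the combinatorial clique conjecture, if it is combinatorial and
runs in time $O(k^\gamma+k^{2-\varepsilon}n)$ on regular expressions of size
$k$;
\item[(iii)] the hyperclique conjecture, if it runs in time
$O(k^\gamma+k^{3/2-\varepsilon}n)$ on nondeterministic automata of size $k$.
\end{enumerate}
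\end{theorem}
\begin{proof}
\emph{(i)} Write $0,1,\#$ for the three letters. Split the first set into
groups of at most $t=\lceil N^{1/(\gamma+1)}\rceil$ vectors, and let
$w_1,\dots,w_N$ be the second set. For one group, let $O_e\subseteq\{0,1\}^D$
be the set of vectors orthogonal to its $e$-th vector. Take the signature
$0^t\#w_1\dots\#w_N$ and the language
\[
\textstyle\bigcup_e 0^e\,(\#\{0,1\}^D)^*\,\#\,O_e .
\]
A deterministic automaton with $O(tD)$ states recognises it. It stores $e$, the
position in the current vector, and whether a common $1$ has been seen in that
vector. An occurrence exists iff some $w_z$ lies in some $O_e$, since an
occurrence may start at any of the leading zeros. One check with $m=n$ and
$\low=\up=0$ decides this. As $t^\gamma=O(N)$, the $O(N/t)$ groups take total
time $O(N^2t^{-\varepsilon}D^{\gamma+2})$.

\smallskip
For the other two parts, let $\Delta=\{0,1,\lb,\rb,\$,\#\}$. Give the vertices
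binary codes of length $\lceil\log_2N\rceil$, and let $\cd X$ list the codes of
a set $X$ in increasing order. We apply Lemma~\ref{lem:member} to a word
$w=w_1w_2w_1$. Here $w_1$ consists of blocks $\lb\cdots\rb$ of a common length
$\tau$, and $\mu=|w_1|+|w_2|+\tau$. A factor of length $\mu$ that begins with
$\lb$ then begins with a block of the first copy of $w_1$, and ends with
\emph{the same block} of the second copy. If $w_1$ or $w_2$ below is empty,
there is no $\kappa$-clique.

\smallskip
\emph{(ii)} Let $\beta=\lceil6/\varepsilon\rceil$, $\alpha=\gamma(\beta+2)$ and
$\kappa=\alpha+2\beta$. Let $A$ range over the $\alpha$-cliques, and $X,Y$ over
the $\beta$-cliques. Let $\Gamma_X$ be the star of the union of the codes of
the vertices outside $X$ that are adjacent to all of $X$. Take
\begin{gather*}
\textstyle w_1=\prod_A\lb\cd A\rb,\qquad w_2=\prod_Y\$\cd Y\#\cd Y,\\
\textstyle L=\Bigl(\bigcup_X\lb\Gamma_X\rb\,\Delta^*\,\$\,\Gamma_X\#\Bigr)
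\Bigl(\bigcup_Y\cd Y\,\Delta^*\,\lb\Gamma_Y\rb\Bigr).
\end{gather*}
The part $\$\,\Gamma_X\#\cd Y$ can only match the block of $Y$ in $w_2$. So the
factor beginning with the block of $A$ is in $L$ iff there are $X,Y$ with
$\cd A\in\Gamma_X$, $\cd Y\in\Gamma_X$ and $\cd A\in\Gamma_Y$. This says that
$A\cup X\cup Y$ is a $\kappa$-clique.

We have $k=O(N^{\beta+2})$ and $n=O(N^{\alpha+1})$, and the instance is built
by enumeration in time $O(N^{\alpha+1})$. Moreover $k^\gamma=O(N^\alpha)$ and
\[
(\beta+2)(2-\varepsilon)+\alpha+1\le\kappa+5-\varepsilon\beta\le\kappa-1.
\]
The total time is therefore $O(N^{\kappa-1})$.

\smallskip
\emph{(iii)} Let $\beta=\lceil4/\varepsilon\rceil$, $\alpha=3\gamma(\beta+1)$
and $\kappa=\alpha+3\beta$. Say that sets \emph{fit} if they are pairwise
disjoint and their union is a clique. Let $w_1$ have a block
$\lb\cd X\cd Y\cd W\rb$ for each ordered triple of $\beta$-sets that fit. Let
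$w_2$ have a block $\$\,\pi_A\#\pi_A\#\pi_A\#$ for each $\alpha$-clique $A$,
where $\pi_A$ concatenates the words $\cd E$ over all $2$-subsets $E$ of $A$.
Let $\Gamma_{XY}$ be the star of the union of the words $\cd E$ over all
$2$-sets $E$ such that $E,X,Y$ fit. The automaton for $L$ guesses $\beta$-sets
and works in three phases.
\begin{enumerate}
\item It guesses $X,Y$ and reads a word of
$\lb\cd X\cd Y\,\Delta^*\,\$\,\Gamma_{XY}\#$.
\item It forgets $X$, guesses $W$ and reads a word of $\Gamma_{YW}\#$.
\item It forgets $Y$, guesses $X'$ and reads a word of
$\Gamma_{WX'}\#\,\Delta^*\,\lb\cd{X'}\{0,1\}^*\cd W\rb$.
\end{enumerate}
Each phase has one component of size $O(N^2\log N)$ per pair of sets.
Consecutive phases are joined through one state per retained set. Hence
$k=O(N^{2\beta+3})$. Both $n$ and the construction time are $O(N^{\alpha+1})$.

The first and last blocks of an accepted factor coincide. So $X'=X$, and this
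block is that of $(X,Y,W)$. The three $\Gamma$-tests read a single block of
$w_2$. The factor is therefore accepted iff there is an $\alpha$-clique $A$
each of whose $2$-subsets fits with every two of $X,Y,W$. Any three vertices of
$A\cup X\cup Y\cup W$ lie in $A$, or in $X\cup Y\cup W$, or in the union of a
$2$-subset of $A$ with two of $X,Y,W$. So the condition says that
$A\cup X\cup Y\cup W$ is a $\kappa$-clique. Finally $k^\gamma=O(N^\alpha)$ and
\[
(2\beta+3)(\tfrac32-\varepsilon)+\alpha+1\le\kappa+6-2\varepsilon\beta
\le\kappa-1,
\]
so the total time is $O(N^{\kappa-1})$.\qed
\end{proof}

A single window takes only time $O(kn)$, by~\eqref{eq:rho} and
Lemma~\ref{lem:stack}(a). Under their conjectures, parts~(ii) and~(iii) thus
show that sliding adds a factor polynomial in the pattern, although it adds no
factor depending on $m$.

\section{Conclusion}

Cutting the list of maximal occurrences gives a checker and a reformulation
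linear in $n$ for every regular pattern with bounded trimming, and for all
features and aggregators given by constant-time associative operations. This
answers the question of~\cite{source} on \texttt{Min} and \texttt{Max}. For a
fixed pattern with a standard feature and aggregator, linear preprocessing also
gives the contribution of every window in constant time.

The lower bounds are conditional and concern only the checker. For unrestricted
algorithms on nondeterministic automata, they leave a gap between $k^{3/2}$ and
$k^2$. We have not determined the best dependence on the pattern in
Theorems~\ref{th:reform} and~\ref{th:index}, nor how much the reformulation
propagates on a partially fixed sequence.

\end{document}
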